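# Sharp Feature and Label Thresholds for Multi-Layer Graph Convolutional Networks under Stochastic Block Models with Non-Informative Node Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a linear graph convolutional network (GCN) of depth $L$, trained by one gradient step, on the symmetric stochastic block model with $n$ nodes. The features are $d$-dimensional Gaussian noise, and a fraction $\eta$ of the labels is revealed. For $L=1$ and logarithmic degree, this estimator is known to reach the information-theoretic threshold for exact recovery when $d\gg n$ and $\eta\gg1/\log n$. We determine its exact recovery threshold, constants included, as a function of $d$ and $\eta$ at every fixed depth. For $L\ge2$ it reaches the information-theoretic threshold with $\eta$ as small as a constant times $1/(\log^Ln\,\log\log n)$, and this order is necessary. When $\eta\log^Ln$ is bounded below, the critical dimension is $n/\log^{L-1}n$. At all degrees $1\ll np\ll n$ we identify explicit scales for $d$ and $\eta$: above both, the error exponent is optimal, and below either, it is zero. Finally, at depth $\log n/\log\log n$ the same estimator reaches the exact recovery threshold with only $n^{o(1)}$ features and $n^{o(1)}$ labels.

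## 1 Introduction

A GCN (Kipf & Welling, 2017) whose input features are pure noise can learn only from the graph and the revealed labels. Anonymous (2026), cited below as [A], showed that this can be enough. On the stochastic block model (SBM), one layer and one gradient step attain the exact recovery threshold. The guarantee is expensive, since it requires more features than nodes and $\omega(n/\log n)$ labels.

That work leaves three questions open. Are these requirements necessary? Do deeper networks also attain the information-theoretic limits? Can depth replace features and labels? We answer all three without changing the estimator.

- **Exact threshold.** At logarithmic degree and any fixed depth, exact recovery is governed by an explicit finite-dimensional variational problem (Theorem 4.1). Both single-layer hypotheses of [A] are necessary for reaching the information-theoretic threshold, and both weaken with depth (Corollary 4.2).
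- **Optimal rate at every fixed depth.** For $1\ll np\ll n$, the optimal misclassification exponent is attained under deterministic conditions on $d$ and $\eta$ (Theorem 4.3). The order of each condition is tight (Theorem 4.4).
- **Growing depth.** With $n^x$ features and labels, $0<x<1$, the least depth giving exact recovery is $(1-x+o(1))\log n/\log\log n$ (Theorem 4.5).

### 1.1 Detailed Comparison with Prior Work

**Relation to the non-informative feature model.** The model, the estimator and the idea of conditioning on the graph to handle the features come from [A]. Its optimal-rate theorem treats $L=1$, under a condition on $d$ that involves the random graph. Its multi-layer bound has exponent $O(\sqrt{np})$, whereas the optimal order is $np$, so it gives no exact recovery at logarithmic degree. The feature-noise term of that bound already contains the sparse-case form of our scale $d_*$. Earlier, Lu (2022) obtained almost exact recovery with non-informative features at larger degrees.

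**Relation to analyses with informative features.** Wang & Wang (2024) study sharp thresholds for GCNs in the contextual SBM. Wang, Baranwal & Fountoulakis (2024) and Chen et al. (2026) allow logarithmic depth after removing the leading direction from the convolution. They prove linear separability for two classes, at degrees at least $\log^3n$ and $\log^{4+\varepsilon}n$ respectively. Here the convolution is uncorrected and the degree goes down to the threshold.

**Relation to community detection.** The information-theoretic limits are classical (Abbe, 2018; Zhang & Zhou, 2016). Semi-supervised versions appear in Saad & Nosratinia (2018), Fraiman & Nisenzon (2024) and [A]. Spectral methods (Abbe et al., 2020) reach the exact recovery threshold without labels. So does a two-stage power method with $O(\log n/\log\log n)$ iterations (Wang, Zhou & So, 2020). Our negative results therefore concern this GCN and not all estimators.

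**Relation to earlier techniques.** We use the high-moment method of Janson, Oleszkiewicz & Ruciński (2004), random coloring (Alon, Yuster & Zwick, 1995), and the $s/\log s$ growth of Rosenthal's constant (Johnson, Schechtman & Zinn, 1985). The growing-depth proof borrows the leave-one-out idea and the linearization of Abbe et al. (2020). It is well known that backtracking walks can harm walk-count statistics (Abbe, 2018), and our label threshold quantifies this effect.

### 1.2 Notations

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $|x|=\sum_kx_k$ for a nonnegative vector $x$, and $t^+=\max(t,0)$. We write $\Phi$ for the standard normal distribution function. Constants $c,C>0$ may change between occurrences, and "w.h.p." means with probability $1-o(1)$. The Poisson rate function is $H(x;y)=x\log(x/y)-x+y$, with $H(0;y)=y$ and $H(x;0)=\infty$ for $x>0$.

## 2 Semi-Supervised Node Classification on the Symmetric SBM

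**Model.** Fix $K\ge2$ and $a>b>0$. The labels $\sigma_i$ are i.i.d. uniform on $[K]$, with classes $\mathcal V_k$. Given the labels, the adjacency matrix $A$ has independent edges, with probabilities
$$p=a\nu/n\ \text{ within classes},\qquad q=b\nu/n\ \text{ between classes},\qquad 1\ll\nu\ll n.$$
Let $M$ be the $K\times K$ matrix with diagonal entries $a/K$ and off-diagonal entries $b/K$. Put
$$\delta=\frac{a+(K-1)b}K,\qquad\lambda=\frac{a-b}K,\qquad I=\frac{(\sqrt a-\sqrt b)^2}K .$$

**Revealed labels.** Independent uniform subsets $\mathcal L_k\subset\mathcal V_k$ of size $\lfloor\eta|\mathcal V_k|\rfloor$ are revealed. Their union is $\mathcal L$ and its complement is $\mathcal U$. Throughout, $m:=\eta n\to\infty$ and $\eta\le1/2$. The second assumption is needed only for negative results.

The fraction of misclassified nodes is denoted by $\mathrm{err}$, and *exact recovery* means that $\mathrm{err}=0$ w.h.p. For $\eta=o(1)$, every estimator satisfies $\mathbb E\,\mathrm{err}\ge e^{-(1+o(1))I\nu}$, and exact recovery is impossible if $\nu=\log n$ and $I<1$ [A, Theorems 4.2 and 4.4].

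## 3 Graph Convolutional Networks as Estimators

**The estimator.** Let $X\in\mathbb R^{n\times d}$ have i.i.d. $N(0,1)$ entries, independent of everything else. Let $P$ be $A$ divided by the average degree. One gradient step from zero on the ridge loss of a linear readout of $P^LX$ gives the class scores $P^LXX^\top P^L\mathbf 1_{\mathcal L_k}$. The normalization is a common positive factor, so
$$\hat\sigma_i=\arg\max_k\ e_i^\top A^LXX^\top A^L\mathbf 1_{\mathcal L_k},\qquad i\in\mathcal U .$$
Ties go to the largest index, and revealed nodes keep their labels.

**Critical scales.** Define
$$\eta_*=\begin{cases}1/\nu,&L=1,\\ 1/(\nu^L\log\nu),&L\ge2,\end{cases}\qquad\quad d_*=\nu\Big(1+\frac n{\nu^L}\Big)\Big(1+\frac1{\eta\nu^L}\Big).$$

## 4 Main Results

### 4.1 Sharp Exact Recovery Threshold in the Logarithmic-Degree Regime

Let $\nu=\log n$ and fix $L$. Two polynomials count backtracking walks. With $[t^k]$ denoting coefficient extraction, set
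$$G_s(t)=\Big(1-st\sum_{k\ge0}\tfrac1{k+1}\tbinom{2k}k(\delta t)^k\Big)^{-1},\qquad Q(s)=[t^L]G_s,\qquad R(s,y)=[t^{L-1}]G_sG_yG_\delta .$$
For $L=1$ we have $Q(s)=s$. For $L=2$ we have $Q(s)=s^2+\delta s$ and $R(s,y)=s+y+\delta$. Assume that the limits
$$h=\lim\frac\eta{\eta_*},\qquad\tau=\lim\tau_n,\qquad\text{where }\ \tau_n=\frac{2n}{Kd\,\nu^{L-1}}\Big(\lambda^{2L}+\frac{Q(\delta)}{\eta\nu^L}\Big)\asymp\frac{d_*}d,$$
exist in $[0,\infty]$. This always holds along a subsequence.

For $x\in[0,\infty)^K$ let $\mathcal C_0(x)=\sum_kH(x_k;M_{1k})$. We define a vector $\xi$ with nonnegative coordinates, a cost $\mathcal C(\xi)$ and a margin $\psi(\xi)$ in three cases.

- If $h=\infty$, then $\xi=x$, $\mathcal C=\mathcal C_0$ and $\psi=\lambda^{2L-1}(x_1-x_2)$.
- If $0<h<\infty$ and $L=1$, then $\xi=(x,z_1,z_2)$ and
$$\mathcal C=\mathcal C_0(x)+h\sum_{k=1}^2H\big(z_k;(Mx)_k\big),\qquad\psi=z_1-z_2.$$
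- If $0<h<\infty$ and $L\ge2$, then $\xi=(x,y,z,z')$ with $y\ge\delta$, and
$$\mathcal C=\mathcal C_0(x)+H(y;\delta)+(L-1)z+Lz',\qquad\psi=\lambda^{2L-1}(x_1-x_2)-\frac{zR(|x|,\delta)+z'R(|x|,y)}h .$$

Set $J=0$ if $h=0$ or $\tau=\infty$. Otherwise set
$$J=\inf\Big\{\mathcal C(\xi)+\tfrac12g^2:\ g\ge0,\ \ \psi(\xi)\le g\sqrt{\tau Q(|x|)}\Big\}.\tag{1}$$

**Theorem 4.1** (Exact recovery threshold at every fixed depth). *If $J>1$, then $\mathbb P(\hat\sigma=\sigma)\to1$. If $J<1$, then $\mathbb P(\hat\sigma=\sigma)\to0$.*

**Corollary 4.2** (When the information-theoretic limit is reached). *Always $J\le I$. Moreover:*

1. *If $\tau>0$, then $J<I$.*
2. *If $\tau=0$ and $L=1$, then $J=I$ if and only if $h=\infty$.*
3. *If $\tau=0$ and $L\ge2$, there is $h_c=h_c(a,b,K,L)\in(0,\infty)$ such that $J=I$ for $h>h_c$ and $J<I$ for $h<h_c$.*

*Proof.* Both statements are proved in Appendix B.3. □

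(1). The main theorem of [A] is the positive half of the case $L=1$, $h=\infty$, $\tau=0$.

(2). Each variable in (1) describes a cause of error at a node of class 1. The vector $x$ is its degree profile and $g$ is the feature noise. The $z$ variables count revealed labels two steps away, and $y$ is the normalized degree of its largest neighbor.

(3). The factor $\log\nu$ in $\eta_*$ comes from backtracking. The signal has order $\eta\nu^{2L}$, while one wrong label two steps away contributes order $\nu^{L-1}$ walks. About $\eta\nu^{L+1}$ such labels therefore cause an error. For $L\ge2$, each of them costs a power of $1/\nu$ in probability.

### 4.2 Optimal Misclassification Rate in the Broader Regime

Now let $1\ll\nu\ll n$ be arbitrary, with $L$ still fixed.

**Theorem 4.3** (Optimal rate above the critical scales). *If $\eta\gg\eta_*$ and $d\gg d_*$, then*
$$\mathbb E\,\mathrm{err}\le\exp\Big(-(1+o(1))\frac nK(\sqrt p-\sqrt q)^2\Big).$$

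**Theorem 4.4** (Zero exponent below either scale). *If $\eta\ll\eta_*$ or $d\ll d_*$, then $\mathbb E\,\mathrm{err}\ge e^{-o(\nu)}$.*

*Proof.* The proofs are in Appendices B.1 and B.2. □

(1). For $L=1$, Theorem 4.3 replaces the graph-dependent condition of [A] by $d\gg n$.

(2). Theorem 4.3 extends to the whole range $|p-q|=\Theta(p+q)$ considered in [A], with $\nu=n(p+q)$. This is explained at the end of its proof.

(3). Once $\nu^L\ge n$, any diverging number of labels and any $d\gg\nu$ suffice.

### 4.3 Extension to Growing Depth

**Theorem 4.5** (Depth versus features and labels). *Let $\nu=\log n$. There are constants $c_0,C_0>0$, depending only on $a,b,K$, such that the following hold for every sequence $1\le L\le c_0\log n$.*

1. *If $I>1$ and $\min(d,m)\ge C_0^L\nu^2(1+n\nu^{-L})$, then $\mathbb P(\hat\sigma=\sigma)\to1$.*
2. *If $\min(d,m)\le n/(C_0\nu)^{L+2}$, then $\mathbb P(\hat\sigma=\sigma)\le\frac12+o(1)$.*

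*Proof.* The proof is in Appendix B.4. □

(1). At $L=\lceil\log n/\log\log n\rceil$, the information-theoretic threshold is reached with $\exp(O(\log n/\log\log n))=n^{o(1)}$ features and labels.

(2). If $I>1$ and $\min(d,m)=n^{x+o(1)}$ with $0<x<1$, the two parts locate the least sufficient depth at $(1-x+o(1))\log n/\log\log n$.

## 5 Conclusion

The one-step GCN attains the information-theoretic limits at every fixed depth. On sparse graphs, each further layer divides its feature and label requirements by roughly the average degree. We have not determined the critical-window constants outside the logarithmic-degree regime, or the best constant $C_0$ at growing depth.

# Appendix

## A Detailed Comparison with Prior Work

The table lists guarantees for the one-step estimator at the exact recovery threshold, with $\nu=\log n$.

| Work | Depth | Features $d$ | Labels $m$ | Converse in $d,m$ |
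|---|---|---|---|---|
| [A] | $1$ | $\gg n$ | $\gg n/\nu$ | none |
| Theorem 4.1 | $1$ | $\gg n$ | $\gg n/\nu$ | with exact constants |
| Theorem 4.1 | fixed $L\ge2$ | $\gg d_*$ | $\ge(h_c+\varepsilon)n/(\nu^L\log\nu)$ | with exact constants |
| Theorem 4.5 | $\kappa\nu/\log\nu$, $0<\kappa\le1$ | $n^{1-\kappa+o(1)}$ | $n^{1-\kappa+o(1)}$ | up to $n^{o(1)}$ |

## B Proofs of the Main Results

By Hoeffding's inequality, $\max_k\big||\mathcal V_k|-n/K\big|\le n(\nu/n)^{2/5}$ outside an event of probability $e^{-\omega(\nu)}$. We fix such a $\sigma$, and we also fix $\mathcal L$ unless stated otherwise. We pass to subsequences when separating cases.

For $i\in\mathcal V_1\cap\mathcal U$, let $D_k=D_k(i)$ be its number of neighbors in $\mathcal V_k$. Put
$$v=\mathbf 1_{\mathcal L_1}-\mathbf 1_{\mathcal L_2},\qquad\chi=\mathbf 1_{\mathcal V_1}-\mathbf 1_{\mathcal V_2},\qquad u_i=A^Le_i,\qquad w=A^Lv,$$
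$$T_i=u_i^\top w,\qquad\rho_i=\frac{T_i}{\|u_i\|\|w\|},\qquad\Delta_i=u_i^\top XX^\top w,$$
with $0/0=0$. If $\Delta_i\le0$, then $i$ is misclassified. By symmetry and a union bound over pairs of classes, upper bounds also reduce to this event.

Let $\bar A$ be the block matrix with entries $p$ and $q$, diagonal included, and let $W=A-\bar A$. For fixed $\theta,\varepsilon>0$, Chernoff's bound gives
$$\mathbb P(D_1-D_2\le\varepsilon\nu)\le\exp\Big\{\nu\Big[\theta\varepsilon+\frac{a(e^{-\theta}-1)+b(e^\theta-1)}K+o(1)\Big]\Big\}.\tag{2}$$
The infimum of the fraction over $\theta$ is $-I$.

We write $Y\preceq y$ if $(\mathbb E|Y|^s)^{1/s}=O(y)$ for $s=\lceil\kappa\nu\rceil$ and every fixed $\kappa>0$. This relation respects sums, products and square roots. It also respects averages when the constants are uniform. By Markov's inequality,
$$Y\preceq y\ \text{ and }\ y'\gg y\quad\Longrightarrow\quad\mathbb P(|Y|>y')\le e^{-\omega(\nu)}.\tag{3}$$
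Finally, $\mu=\eta\nu^{2L}$ denotes the scale of the signal. The auxiliary lemmas are proved in Appendix C.

### B.1 Proof of Theorem 4.3

We first show that
$$\eta\gg\eta_*\quad\Longrightarrow\quad T_i-\eta(\lambda\nu)^{2L-1}(D_1-D_2)\preceq o(\mu).\tag{4}$$
The margin $T_i$ is a signed count of walks of length $2L$ from $i$ to $\mathcal L_1\cup\mathcal L_2$. We treat paths and the other walks separately.

**Paths.** Give $i$ color $0$, and give every other node an independent uniform color in $[2L]$. Let $A_t,\bar A_t,W_t$ keep only the entries of $A,\bar A,W$ with row color $t-1$ and column color $t$. Given the colors, the $A_t$ are independent. The signed path count equals $(2L)^{2L}$ times the average over colorings of $e_i^\top A_1\cdots A_{2L}v$.

Put $f_t^\top=e_i^\top A_1\cdots A_t$ and $y_t=\bar A_{t+1}\cdots\bar A_{2L}v$, with $y_{2L}=v$. Then $0\le f_t\le A^te_i$ entrywise, and
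$$f_{2L}^\top v=f_1^\top y_1+\sum_{t=2}^{2L}f_{t-1}^\top W_ty_t .$$
Since $m\to\infty$ and $M(e_1-e_2)=\lambda(e_1-e_2)$, the expected signed number of paths of length $2L-1$ from $j$ that avoid $i$ is $\eta\nu^{2L-1}(\lambda^{2L-1}\chi_j+o(1))$, uniformly in $j$. As $\deg(i)\preceq\nu$, the term $f_1^\top y_1$ yields the main term of (4), with error $\preceq o(\mu)$.

For $2\le t<2L$ we have $\|y_t\|_\infty=O(\eta\nu^{2L-t})$. Bounds (10) and (13) then give
$$f_{t-1}^\top W_ty_t\preceq\eta\nu^{2L-t+1}\big(\nu^{(t-1)/2}+\nu^{t-1}/\sqrt n\big)=o(\mu).$$
For $t=2L$, bounds (10), (11) and (13) give
$$f_{2L-1}^\top W_{2L}v\preceq\sqrt{\mu\nu}+\mu/\sqrt m+\nu^L .$$

**Other walks.** A walk from $i$ to $\mathcal L$ that is not a path has at most $2L-2$ vertices besides its endpoints. By Lemma C.2, the total weight of these walks is $O(\mu/\nu+\nu^L)$ for every $F$ with $O(\nu)$ edges. By (9), their number is $\preceq\mu/\nu+\nu^L$.

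This proves (4) when $\eta\nu^L\to\infty$. It remains to treat $\eta\nu^L=O(1)$. In that case $L\ge2$, $\nu^L=o(n)$ and $\mu\gg\nu^L/\log\nu$. We must improve the two terms $\nu^L$ by a factor $\log\nu$. Note that now $\nu^k/n\le\nu^{\lfloor k/2\rfloor}$ for all $k\le2L$.

**The logarithmic gain for paths.** Write $f_{2L-1}=f'+f''$, where $f'=\bar A_{2L-1}^\top f_{2L-2}$ and $f''=W_{2L-1}^\top f_{2L-2}$. By (11), $\|f'\|_\infty\preceq\nu^{2L-1}/n$, so (13) gives $f'^\top W_{2L}v\preceq\mu/\sqrt m$. By (10), (11) and (15),
$$\|f''\|_\infty\preceq\nu^{L-1},\qquad\|f''\|\preceq\sqrt\nu\,\big(\nu^{L-1}+\nu^{2L-2}/\sqrt n\big).$$
Hence (14) gives
$$f''^\top W_{2L}v\preceq\nu^{3/4}\sqrt\mu+\mu/\sqrt m+\nu^L/\log\nu=o(\mu).$$

**The logarithmic gain for other walks.** For such a walk $\omega$, let $e(\omega)$ be the edge by which it first reaches its final vertex. Color all pairs of nodes red or blue, independently and uniformly. Keep $\omega$ if $e(\omega)$ is red and its other edges are blue. Each walk is kept with probability at least $4^{-L}$, so it suffices to bound the number of kept walks uniformly over colorings. This number is
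$$Z=\sum_{e\text{ red}}A_eY_e,$$
where $Y_e$ counts the kept walks with $e(\omega)=e$ whose blue edges are all present.

Let $F$ be a set of $O(\nu)$ blue edges. No kept walk is pendant in the sense of Lemma C.2. Indeed, $e(\omega)\notin F$, and if this edge is a bridge then it separates the two endpoints. Lemma C.2 and (9) therefore give $p\sum_eY_e\preceq\mu/\nu$.

Next, cut a walk counted by $Y_e$ at the step $t$ on which it first crosses $e$. Given $t$ and the direction of crossing, the two pieces have fixed endpoints and lengths $t-1$ and $2L-t$. Apply Lemma C.2 to the first piece with $F\cup\{e\}$. Then apply it to the second piece, with the edges of the first added as well. The total weight is
$$O\big(\nu^{\lfloor(t-1)/2\rfloor+\lfloor(2L-t)/2\rfloor}\big)=O(\nu^{L-1}).$$
By (9) and $\mu=O(\nu^L)$,
$$p\sum_e\mathbb EY_e^s\le C(\mu/\nu)(C\nu^{L-1})^{s-1}\le(C'\nu^{L-1})^s.$$
Apply (16) conditionally on the blue edges and take expectations. This gives $Z\preceq\mu/\sqrt\nu+\nu^L/\log\nu=o(\mu)$, which completes the proof of (4).

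**The features.** By (10),
$$\|u_i\|^2\|w\|^2\preceq\Big(\nu^L+\frac{\nu^{2L}}n\Big)\Big(m\nu^L+\frac{m^2\nu^{2L}}n\Big)=\frac{\mu^2d_*}\nu .$$
Suppose $D_1-D_2>\varepsilon\nu$. By (3) and (4), outside an event of probability $e^{-\omega(\nu)}$ we have $T_i\ge c\varepsilon\mu$ and $\|u_i\|^2\|w\|^2\le\mu^2\sqrt{dd_*}/\nu$. Then $d\rho_i^2\gg\nu$, and Lemma C.1(a) bounds the conditional error probability by $e^{-\omega(\nu)}$. Now use (2), let $\varepsilon\downarrow0$, and optimize over $\theta$. This proves the theorem.

For the range $|p-q|=\Theta(p+q)$, pass to a subsequence on which $a$ and $b$ converge to distinct nonnegative limits. Replace $p$ by $\max(p,q)$ in the upper bounds. Then (4) is unchanged. If $a<b$, then $\lambda^{2L-1}<0$, and we apply (2) to $D_2-D_1$ with $a$ and $b$ exchanged. □

### B.2 Proof of Theorem 4.4

**Too few labels.** Let $\eta\ll\eta_*$. We show that
$$\mathbb P(T_i\le0)\ge e^{-o(\nu)},\tag{5}$$
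which suffices by Lemma C.1(b).

Since $\eta\nu\to0$, w.h.p. the neighborhood $N(i)$ lies in $\mathcal U$ and has size between $c\nu$ and $C\nu$. Condition on such a neighborhood. Condition also on the edges between $N(i)$ and $\mathcal L_2$, and suppose there are exactly $k\le\nu$ of them.

None of the exposed edges that are present meets $\mathcal L_1$. By Lemma C.2, the conditional mean of $(A^{2L}\mathbf 1_{\mathcal L_1})_i$ is at most $C_1\mu$, with $C_1$ independent of $k$. This integer is therefore at most $2C_1\mu$ with probability at least $1/2$. On the other hand, walks that first go from $i$ to a neighbor and back $L-1$ times give
$$(A^{2L}\mathbf 1_{\mathcal L_2})_i\ge k(c\nu)^{L-1}.$$
Take $k=0$ if $2C_1\mu<1$, and $k=\lceil2C_1\mu/(c\nu)^{L-1}\rceil=o(\nu)$ otherwise. In both cases $T_i\le0$ with conditional probability at least $1/2$.

There are $N\asymp m\nu$ pairs between $N(i)$ and $\mathcal L_2$, and $Np\asymp\eta\nu^2=o(\nu)$. Exactly $k$ of them are edges with probability at least $\binom Nkq^k(1-p)^N$. For $k=0$ this is $e^{-o(\nu)}$. For $k\ge1$ we have $\eta\ge c\nu^{-2L}$, so $k/(Nq)\le C\nu^{2L-2}$, and the probability is at least
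$$\exp\{-k\log(C\nu^{2L-2})-o(\nu)\}=e^{-o(\nu)}.$$
The last equality uses $k=O(1+\eta\nu^{L+1})$ and $\eta\ll\eta_*$. This proves (5).

**Too few features.** We claim that w.h.p.
$$\|u_i\|^2\ge c(\nu^L+\nu^{2L}/n),\qquad\|w\|^2\ge c(m\nu^L+m^2\nu^{2L}/n).\tag{6}$$
Jensen's inequality for the spectral measure gives $\|A^Ly\|\ge\|Ay\|^L$ for unit vectors $y$. In particular, $\|u_i\|^2\ge\deg(i)^L$. If $\nu^L\ge n$, then all degrees are at least $c\nu$ w.h.p., and $\|u_i\|\ge\mathbf 1^\top u_i/\sqrt n\ge(c\nu)^L/\sqrt n$. This proves the first bound.

The variable $\mathbf 1_{\mathcal V_2}^\top w$ has mean $-(1+o(1))(m/K)(\lambda\nu)^L$, since paths dominate the expected count. Two walks sharing an edge form a connected graph with at most $2L-1$ edges that contains a labeled vertex. The variance is therefore $O(m\nu^{2L-1})$. So w.h.p. the negative part of $w$ satisfies $\|w^-\|\ge cm\nu^L/\sqrt n$.

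The term $m\nu^L$ in (6) needs a separate argument only when $\eta\nu^L\to0$, and then $\eta\nu\to0$. The number of unlabeled nodes with exactly one neighbor in $\mathcal L_1\cup\mathcal L_2$ is a sum of independent indicators with mean $\asymp m\nu$. Thus $\|Av\|^2\ge cm\nu$ w.h.p., and Jensen's inequality completes (6).

By Markov's inequality, $T_i\le C\mu$ with probability at least $0.9$. Together with (6), this gives $\rho_i\le C\sqrt{\nu/d_*}$. If $d_*/\nu\to\infty$, this bound is $o(1)$. If $d_*=O(\nu)$, then (10) gives $\|w\|\le Cm\nu^L/\sqrt n$ with probability at least $0.9$. Since $u_i\ge0$, we then also have $\rho_i\le\|w^+\|/\|w\|\le1-c$. In either case, Lemma C.1(b) yields
$$\mathbb P(\Delta_i\le0)\ge\tfrac12\Phi\big(-C\sqrt{\nu d/d_*}\big)=e^{-o(\nu)}.\qquad\square$$

### B.3 Proofs of Theorem 4.1 and Corollary 4.2

**Degenerate cases.** If $h=0$, apply Lemma C.6 to the event in (5), and then apply Lemma C.1(c). If $\tau=\infty$, do the same with the event $\{T_i\le C\mu,\ \deg(i)\ge c\nu\}$, using the bound on $\|w\|$ in (6) to get $\sqrt d\,\rho_i\le o(\sqrt\nu)$. In both cases exact recovery fails w.h.p. From now on $h>0$ and $\tau<\infty$.

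**The norm of $w$.** The expected number of closed walks of length $2L$ at a node is $(1+o(1))Q(\delta)\nu^L$. Indeed, trees with each edge traversed twice give the Catalan term, smaller trees give $O(\nu^{L-1})$, and graphs containing a cycle give $\nu^{O(1)}/n$. For $j\ne\ell$, paths dominate by Lemma C.2, so
$$\mathbb E(A^{2L})_{j\ell}=(1+o(1))\frac{K\nu^{2L}}n(M^{2L})_{\sigma_j\sigma_\ell}.$$
Summing against $v_jv_\ell$ gives
$$\mathbb E\|w\|^2=(1+o(1))\frac2K\big(\eta^2n(\lambda\nu)^{2L}+\eta nQ(\delta)\nu^L\big)\ge n\nu^{-O(1)}.$$
Overlapping pairs of walks form connected graphs, so the variance is at most $n\nu^{O(1)}$. Hence w.h.p., simultaneously for all $i$ with $u_i\ne0$,
$$\sqrt d\,\rho_i=(1+o(1))\sqrt{\frac\nu{\tau_n}}\cdot\frac{T_i/\mu}{\nu^{-L/2}\|u_i\|}.\tag{7}$$

**Local walk counts.** Work on the event of Lemma C.5, and put $x=(D_k/\nu)_{k\le K}$. Erasing immediate reversals reduces each walk from $i$ to a unique non-backtracking walk. Since the ball contains at most one cycle, only $O(1)$ non-backtracking walks of length at most $2L$ end at any given node.

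Lift walks to the tree of non-backtracking walks from $i$. A walk of length $2L$ with a given reduction of length $2r$ is specified by its sequence of heights and $L-r$ free choices of a child. There are thus $O(\nu^{L-r})$ such walks. Each free choice has only $O(\log^3\nu)$ atypical options, so these options change the count by $o(\nu^{L-r})$.

Consider a tree whose root has $s\nu$ children and whose other nodes have $\delta\nu$ children. By the first-return decomposition, its root has $\nu^k[t^k]G_s$ closed walks of length $2k$. We obtain three uniform estimates.

- (W1) $\|u_i\|^2=(A^{2L})_{ii}=\nu^L(Q(|x|)+o(1))$.
- (W2) There are $\nu^{2L}((M^{2L-1}x)_k+o(1))$ non-backtracking walks of length $2L$ from $i$ to $\mathcal V_k$.
- (W3) If $\ell$ is typical, then $\nu^{L-1}(R(|x|,\deg(j)/\nu)+o(1))$ walks of length $2L$ reduce to the path $(i,j,\ell)$.

For (W3), split the lifted walk at its last visits to $i$ and to $j$. This produces the three factors in the definition of $R$.

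**Large deviations of the margin.** We construct a random vector $\xi_i$, whose $x$-part is the degree profile above, with two properties.

- (U) There is an event of probability $1-n^{-2+o(1)}$ on which (W1) holds, $\xi_i$ is bounded, and $T_i/\mu\ge\psi(\xi_i)-o(1)$. For each closed set $\mathcal F$, this event and $\{\xi_i\in\mathcal F\}$ occur together with probability at most $n^{-\inf_{\mathcal F}\mathcal C+o(1)}$.
- (L) Fix $\xi$ with positive coordinates and $\mathcal C(\xi)<1$, and with $y>\delta$ when $y$ is present. With probability at least $n^{-\mathcal C(\xi)-o(1)}$, we have $T_i/\mu\le\psi(\xi)+o(1)$, and (W1) holds with the $x$-part of $\xi$.

The $D_k$ are independent binomial variables. By Chernoff's bound and Stirling's formula, the degree profile has rate function $\mathcal C_0$ at speed $\log n$. For $h=\infty$, both properties now follow from (3) and (4).

For $h<\infty$, expose the graph first and then $\mathcal L$, conditionally on $i\in\mathcal U$. By symmetry, this does not change the probabilities in question. The ball has $\nu^{O(1)}$ nodes, while $m\ge n\nu^{-O(1)}$. So every pattern of revealed nodes in the ball, excluding $i$, has $1+o(1)$ times its probability under independent Bernoulli$(\eta)$ sampling. We use independent sampling below. Note also that at most one node is joined to $i$ by more than one two-step path.

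*Case $L=1$.* Let $z_k=(A^2\mathbf 1_{\mathcal L_k})_i/\mu$. By (W2), up to additive $O(1)$ terms, $\mu z_1$ and $\mu z_2$ are conditionally independent binomial variables with means $h\nu((Mx)_k+o(1))$. Their conditional rate is $h\sum_kH(z_k;(Mx)_k)$. This gives (U) and (L).

*Case $L\ge2$.* Here $\mu\sim h\nu^L/\log\nu$. Group the walks in $T_i$ by the length $2r$ of their reduction, and apply Bernstein's inequality to the labels. Outside an event of probability $O(n^{-2})$, the group $r=L$ is within $O(\sqrt{\mu\nu}+\nu)=o(\mu)$ of its mean, which is given by (W2). Each group with $2\le r<L$ contributes $O(\nu^{L-r}(\eta\nu^{2r}+\nu))=o(\mu)$. Atypical endpoints with $r=1$ contribute $O(\nu^{L-1}\log^3\nu)=o(\mu)$. Hence
$$T_i=\mu\big(\lambda^{2L-1}(x_1-x_2)+o(1)\big)+\nu^{L-1}\sum_{\substack{i\sim j\sim\ell\\ \ell\text{ typical}}}v_\ell\big(R(|x|,\deg(j)/\nu)+o(1)\big).\tag{8}$$
Let $r\in\{1,2\}$ and fix $z>0$. By Stirling's formula, a set of $\nu^{r+o(1)}$ nodes contains at least $z\nu/\log\nu$ revealed nodes with probability $n^{-(L+1-r)z+o(1)}$.

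For (U), let $y=\max\{\delta,\max_{j\sim i}\deg(j)/\nu\}$. Given $N(i)$, Chernoff's bound and a union bound show that the upper tail of $y$ has rate at least $H(y;\delta)$. Let $z'\nu/\log\nu$ be the number of nodes of $\mathcal L_2$ adjacent to an atypical neighbor of $i$. Let $z\nu/\log\nu$ be the number of other nodes of $\mathcal L_2$ reached by a two-step path. These nodes come from disjoint sets of sizes at most $\nu^{1+o(1)}$ and $O(\nu^2)$, so their joint conditional rate is at least $Lz'+(L-1)z$.

Multiply the conditional bounds and cover a large compact set by small boxes. This gives the probability estimate in (U). The bound on $T_i$ follows from (8), because $R$ is nondecreasing and class-1 labels contribute positively.

For (L), prescribe $D_k=\lfloor x_k\nu\rfloor$. Choose one neighbor $j$ and prescribe that it has $\lfloor(y/\delta)M_{\sigma_jk}\nu\rfloor$ further neighbors in each class $k$. The total cost is $\mathcal C_0(x)+H(y;\delta)<1$. There are now $\Theta(\nu)$ typical class-2 neighbors of $j$. There are also $\Theta(\nu^2)$ other typical class-2 nodes adjacent to typical neighbors of $i$.

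Require at least $z'\nu/\log\nu$ revealed nodes in the first set and at least $z\nu/\log\nu$ in the second. Require also that no node of $\mathcal L_1$ lies within distance two of $i$. This last event has probability $1-o(1)$, since $\eta\nu^2\to0$. The exceptional events have probability at most $n^{-2+o(1)}$ and are negligible in comparison, so (8) gives (L).

**Success when $J>1$.** By (7), (U) and Lemma C.1(a), the probability that (7) holds and $\Delta_i\le0$ is at most $n^{-\min(J_\varepsilon,2)+o(1)}$ for each $\varepsilon>0$, where
$$J_\varepsilon=\inf_\xi\Big\{\mathcal C(\xi)+\frac{((\psi(\xi)-\varepsilon)^+)^2}{2(\tau+\varepsilon)(Q(|x|)+\varepsilon)}\Big\}.$$
The cost $\mathcal C$ is lower semicontinuous and has compact sublevel sets. As $\varepsilon\downarrow0$, near-minimizers and the corresponding values of $g$ therefore have a limit point that is feasible in (1). Thus $\liminf_{\varepsilon\downarrow0}J_\varepsilon\ge J$. Choose $\varepsilon$ with $J_\varepsilon>1$ and sum over nodes.

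**Failure when $J<1$.** Take a feasible pair $(\xi,g)$ with $\mathcal C(\xi)+g^2/2<1$. Increase $x_2$ slightly. If $L=1$ and $h<\infty$, also shift each $z_k$ by the resulting change in $(Mx)_k$. The constraint becomes strict, and the cost changes arbitrarily little. After a further small perturbation, (L) applies.

So the event $\{T_i/\mu\le g\sqrt\tau\,\nu^{-L/2}\|u_i\|\}$ has probability at least $n^{-\mathcal C(\xi)-o(1)}$. By Lemma C.6, w.h.p. it holds at $n^{1-\mathcal C(\xi)-o(1)}$ nodes whose vectors $u_i$ have disjoint supports. At these nodes, (7) gives $\sqrt d\,\rho_i\le(g+o(1))\sqrt\nu$. Since $1-\mathcal C(\xi)>g^2/2$, Lemma C.1(c) gives an error w.h.p. □

**Proof of Corollary 4.2.** Put $\theta=\frac12\log(a/b)$. The inequality $H(x;y)\ge tx-y(e^t-1)$ gives
$$\mathcal C_0(x)\ge I-\theta(x_1-x_2).$$
Equality holds at $x_1=x_2=\sqrt{ab}/K$, with $x_k=b/K$ for $k\ge3$. Giving the remaining variables their zero-cost values shows that $J\le I$. The displayed inequality shows that $J=I$ when $\tau=0$ and $h=\infty$.

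Now increase $x_1$ from this point by $\varepsilon$. This lowers $\mathcal C_0$ by $\theta\varepsilon+O(\varepsilon^2)$. If $\tau>0$, feasibility is restored with $g=O(\varepsilon)$. If $L=1$ and $h<\infty$, it is restored by moving $z_2$ a distance $O(\varepsilon)$ from $(Mx)_2$. Either repair costs $O(\varepsilon^2)$, so $J<I$.

Finally, let $L\ge2$ and $\tau=0$. Then $J$ is nondecreasing in $h$. Taking $x_k=M_{1k}$ and $z=O(h)$ shows that $J=O(h)$. Conversely, every feasible point with $\mathcal C\le I$ has $x$ and $y$ bounded independently of $h$, so $x_1-x_2\le C(z+z')/h$. Its cost is at least $I+(1-C\theta/h)(z+z')$, which is at least $I$ for large $h$. □

### B.4 Proof of Theorem 4.5

Constants in this proof do not depend on $L$. We use Lei & Rinaldo (2015, Theorem 5.2): for independent edges with probabilities at most $a\log n/n$, w.h.p. $\|A-\mathbb EA\|\le C\sqrt{\log n}$. Thus w.h.p. $\|W\|\le C\sqrt\nu$. The maximum degree $D_{\max}$ is at most $C\nu$ w.h.p., so the absolute row sums of $A$, $\bar A$ and $W$ are at most $C_1\nu$.

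**Step 1: entrywise bounds for $W^r\chi$.** We claim that w.h.p., for some $\vartheta=\Theta(\nu/\log\nu)$,
$$\|W^r\chi\|_\infty\le2C_1\nu\vartheta^{r-1},\qquad1\le r\le\nu.$$
For any node $i$, let $W_{(i)}$ be $W$ with row and column $i$ set to zero. Put $f_r=W_{(i)}^r\chi$, $\beta_0=\chi_i$ and $\beta_{r+1}=\sum_{l\ne i}W_{il}(f_r)_l$. Splitting walks at their last visit to $i$ gives
$$(W^r\chi)_l=\mathbb 1\{l\ne i\}(f_r)_l+\sum_{t=0}^r(W^t)_{li}\,\beta_{r-t}.\tag{$*$}$$
The vector $f_r$ is independent of row $i$, and $\|f_r\|\le\sqrt n\,\|W\|^r$. Apply (12) conditionally, with $s=\lceil3\nu\rceil$ and $u=\frac12\log\nu$, and use Markov's inequality. W.h.p., for all $i$ and all $r\le\nu$,
$$|\beta_{r+1}|\le C\nu^{5/4}(C\sqrt\nu)^r+C_2\frac\nu{\log\nu}\|f_r\|_\infty.$$

Set $\vartheta=8C_2\nu/\log\nu$. We show by induction that $|\beta_t|\le C_1\nu\vartheta^{t-1}$ for every $i$. This holds for $t=0$ and $t=1$. If it holds up to $r\ge1$, then the sum in $(*)$ is at most $2C_1\nu\vartheta^{r-1}$ in absolute value, because $\|W\|=o(\vartheta)$. Taking $l=i$ for every $i$ gives the claimed bound on $W^r\chi$. Then $(*)$ gives $\|f_r\|_\infty\le4C_1\nu\vartheta^{r-1}$. Hence $|\beta_{r+1}|\le(\frac12+o(1))C_1\nu\vartheta^r$, uniformly in $r$, which closes the induction.

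**Step 2: removing the other community directions.** For $j\le\nu$, put $N_{kl}=\mathbf 1_{\mathcal V_k}^\top W^j\mathbf 1_{\mathcal V_l}$. Changing one edge changes $N_{kl}$ by at most $2j(D_{\max}+np+1)^{j-1}$. Since $\mathbb Ee^{D_{\max}}\le e^{C\nu}$, we have $\mathbb ED_{\max}^{2j}\le(C\nu)^{2j}$. The Efron–Stein inequality now gives $\operatorname{Var}N_{kl}\le n(C\nu)^{2j}$.

Delete $O(n^{2/3})$ nodes so that all classes have equal size. This changes $\mathbb EN_{kl}$ by $O(n^{2/3}(C\nu)^j)$, and the resulting mean matrix is invariant under permutations of the classes. By Chebyshev's inequality, w.h.p. for all $j\le\nu$, the matrix $N$ is entrywise within $O(n^{2/3}(C\nu)^j)$ of a linear combination of the identity and the all-ones matrix. With $\bar A_0=\lambda\nu\chi\chi^\top/\|\chi\|^2$, it follows that
$$\|(\bar A-\bar A_0)W^j\chi\|_\infty\le n^{-1/3}(C\nu)^{j+1}.$$

Let $\tilde A=W+\bar A_0$ and $g_t=\chi^\top\tilde A^t\chi/\|\chi\|^2$. Then
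$$\tilde A^k\chi=W^k\chi+\lambda\nu\sum_{j<k}g_{k-1-j}W^j\chi.\tag{$**$}$$
Insert $(**)$ into the identity $A^k-\tilde A^k=\sum_{t<k}A^{k-1-t}(\bar A-\bar A_0)\tilde A^t$. Since $|g_t|\le(C\nu)^t$, we obtain $\|(A^k-\tilde A^k)\chi\|_\infty\le n^{-1/3}(C\nu)^k$ for $k\le\nu$.

By Weyl's inequality, $\tilde A$ has one eigenvalue $\Lambda=\lambda\nu+O(\sqrt\nu)$, and all its other eigenvalues are $O(\sqrt\nu)$. Since $g_1=\lambda\nu+O(\sqrt\nu)$, the leading eigenvector has squared overlap $1-o(1)$ with $\chi/\|\chi\|$. So $g_t=(1+o(1))\Lambda^t$, uniformly in $t\ge0$.

Take $k=2L$ in $(**)$. By Step 1, the terms containing $W^j$ with $j\ge2$ sum to $o(\nu\Lambda^{2L-1})$. The remaining two terms give $\Lambda^{2L-1}(\lambda\nu\chi+W\chi+o(\nu))$. If $c_0$ is small enough, then
$$\|A^{2L}\chi-\Lambda^{2L-1}A\chi\|_\infty=o(\nu\Lambda^{2L-1}).$$
If $I>1$, then (2) gives $\varepsilon>0$ such that w.h.p. $(A\chi)_i\ge\varepsilon\nu$ for all $i\in\mathcal V_1$. Hence $(A^{2L}\chi)_i\ge(c\nu)^{2L}$ for all these nodes.

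**Step 3: labels and features.** The matrix $A^k-W^k=\sum_{j<k}W^j\bar AA^{k-1-j}$ has entries bounded by $(C\nu)^k/n$. Condition on $A$ and let $\mathcal L$ be random. Bernstein's and Hoeffding's inequalities hold for sampling without replacement (Hoeffding, 1963, Theorem 4). Apply the first to the rows of $W^{2L}$, which have norm at most $(C\nu)^L$, and the second to the rows of $A^{2L}-W^{2L}$. W.h.p., for all $i$,
$$|T_i-\eta(A^{2L}\chi)_i|\le\nu(C\nu)^L+(C\nu)^{2L}\sqrt{m\nu}/n .$$
The last term also absorbs the rounding of $|\mathcal L_k|$. For large $C_0$, the assumption on $m$ gives $T_i\ge\frac12\eta(c\nu)^{2L}$ on $\mathcal V_1$.

The same decomposition, together with $m\ge n\nu^{-L}$, gives
$$\|u_i\|^2\le C^L(\nu^L+\nu^{2L}/n),\qquad\|w\|^2\le C^Lm^2\nu^{2L}/n .$$
Thus $d\rho_i^2\ge dC^{-L}/(1+n\nu^{-L})\ge\nu^2$. Lemma C.1(a) and a union bound prove part 1.

**Step 4: the converse.** Suppose first that $d\le n/(C_0\nu)^{L+2}$. If $w=0$, there is an error. Otherwise
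$$\sum_i\|u_i\|^2\rho_i^2=\|A^Lw\|^2/\|w\|^2\le(C_1\nu)^{2L}.$$
W.h.p. at least $cn$ nodes of $\mathcal V_1\cap\mathcal U$ have $\|u_i\|^2\ge\deg(i)^L\ge(c\nu)^L$. One of them has $d\rho_i^2\le d(C\nu)^L/n=o(1)$. By Lemma C.1(b), it is misclassified with probability at least $\frac12-o(1)$.

Suppose instead that $m\le n/(C_0\nu)^{L+2}$. Expose $\mathcal L_2$ and $A$. W.h.p. a fixed $\ell\in\mathcal L_2$ has a two-step path to some $i\in\mathcal V_1$ of degree at least $c\nu$. Then $(A^{2L})_{i\ell}\ge(c\nu)^{L-1}$. Now sample $\mathcal L_1$. W.h.p. it misses $i$, and the conditional mean of $(A^{2L}\mathbf 1_{\mathcal L_1})_i$ is at most $\eta(C_1\nu)^{2L}=o((c\nu)^{L-1})$. So $T_i\le0$ w.h.p., and Lemma C.1(b) applies with $r=0$. □

## C Auxiliary Lemmas

**Lemma C.1** (Feature noise; part (a) is from [A]). *Condition on $(\sigma,\mathcal L,A)$.*

*(a) $\mathbb P(\Delta_i\le0)\le\exp(-d(\rho_i^+)^2/2)$.*

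*(b) If $\rho_i\le r$ with $0\le r<1$, then $\mathbb P(\Delta_i\le0)\ge\Phi(-r\sqrt d/\sqrt{1-r^2})$.*

*(c) Fix $g\ge0$ and $\alpha>g^2/2$. Suppose that at least $n^\alpha$ nodes have disjointly supported $u_i$ and satisfy $\sqrt d\,\rho_i\le(g+o(1))\sqrt{\log n}$. Then w.h.p. one of them has $\Delta_i\le0$.*

*Proof.* The claims are trivial when $u_i$ or $w$ vanishes, so normalize both to unit length. Let $\gamma=\|X^\top w\|$, so that $\gamma^2$ is chi-squared with $d$ degrees of freedom. The matrix $X-ww^\top X$ is independent of $X^\top w$. Hence $XX^\top w$ has the law of $\gamma^2w+\gamma(\zeta-ww^\top\zeta)$, where $\zeta$ is an independent standard Gaussian vector. Jointly in $i$, we may therefore write
$$\Delta_i/\gamma=\gamma\rho_i+\big(u_i^\top\zeta-\rho_iw^\top\zeta\big).$$
The bracket is $N(0,1-\rho_i^2)$.

For $0<\rho_i<1$, the error probability is at most $\mathbb E\exp\big(-\gamma^2\rho_i^2/(2(1-\rho_i^2))\big)=(1-\rho_i^2)^{d/2}$. For $\rho_i=1$ it is zero. This gives (a). Part (b) follows from the convexity of $t\mapsto\Phi(-t)$ on $[0,\infty)$ and $\mathbb E\gamma\le\sqrt d$. In (c), both $\gamma-\sqrt d$ and $w^\top\zeta$ are bounded in probability. The variables $u_i^\top\zeta$ are independent, so w.h.p. their minimum is at most $-(1-o(1))\sqrt{2\alpha\log n}$. □

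For edge sets $F$ and $\omega$, define the *weight* $\pi_F(\omega)=p^{|\omega\setminus F|}$. It bounds the probability that $\omega$ is present, given that $F$ is present. The weight of a walk in the complete graph is the weight of its set of distinct edges. We also write $F$ for the adjacency matrix of $F$.

Call a walk from $x$ to $y$ *pendant* if each of its edges outside $F$ is a bridge of the walk's graph that cuts off a part containing none of $x$, $y$ and the edges of $F$.

**Lemma C.2** (Walks with planted edges). *Fix $k$, and let $|F|=O(\nu)$. Among the walks of length $k$ from $x$ to $y$:*

*(a) the non-pendant walks with $r$ vertices outside $\{x,y\}$ have total weight $O(\nu^{r+1}/n)$;*

*(b) the pendant walks have total weight $O\big(\sum_{j\le k/2}\nu^j(F^{k-2j})_{xy}\big)$.*

*In particular, the total weight is $O(\nu^k/n+\nu^{\lfloor k/2\rfloor})$. For even $k$, the bound in (b), summed over $y$, is $O(\nu^{k/2})$.*

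*Proof.* Fix the pattern of repeated vertices and the choice of which edges lie in $F$. There are $O(1)$ possibilities.

In (a), there is an edge $e\notin F$ whose removal leaves each component containing $x$, $y$ or an edge of $F$. At most one component contains neither $x$ nor $y$. Root it at one of its $F$-edges, which has $O(\nu)$ placements. Grow a spanning forest that avoids $e$, starting from this edge and from $x$ and $y$. Each further vertex contributes a factor at most $\max(|F|,np)=O(\nu)$, and $e$ contributes $p$. This proves (a).

In (b), the edges outside $F$ form pendant trees, and each is crossed a positive even number of times. Deleting these steps leaves a walk in $F$ from $x$ to $y$ of some length $k-2j$. At most $j$ vertices are deleted, and each contributes a factor at most $np$. This proves (b).

Finally, $r\le k-1$ in (a). Specifying every second edge of a walk gives $(F^l)_{xy}\le(2|F|)^{\lfloor l/2\rfloor}$, and also $\sum_y(F^l)_{xy}\le(2|F|)^{l/2}$ for even $l$. □

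**Lemma C.3** (High moments). *Let $Z$ count the present members of a finite family $\Omega$ of edge sets, with multiplicity. Then*
$$\mathbb EZ^s\le\Big(\sum_{\omega\in\Omega}\pi_\emptyset(\omega)\Big)\Big(\max_F\sum_{\omega\in\Omega}\pi_F(\omega)\Big)^{s-1},\tag{9}$$
*where $F$ ranges over unions of fewer than $s$ members. Consequently, for fixed $k$ and any set $S$ of nodes,*
$$\|A^k\mathbf 1_S\|^2\preceq|S|\nu^k+|S|^2\nu^{2k}/n,\tag{10}$$
$$\|A^ke_i\|_1\preceq\nu^k,\qquad\|A^ke_i\|_\infty\preceq\nu^{\lfloor k/2\rfloor}+\nu^k/n.\tag{11}$$

*Proof.* We have $\mathbb EZ^s\le\sum p^{|\omega_1\cup\dots\cup\omega_s|}$. Summing over $\omega_s,\omega_{s-1},\dots$ in turn gives (9).

For (10), sum Lemma C.2 over $x,y\in S$ and use $\|F\|\le\sqrt{2|F|}$. For the first part of (11), sum over $y$ and use that $F$ has maximum degree $O(\nu)$. For the second part, let $\beta\ge1$ be the claimed bound. Then (9) gives $\sum_y\mathbb E[(A^k)_{iy}^s]\le C\nu^k(C\beta)^{s-1}$, and $\nu^{k/s}=O(1)$. □

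**Lemma C.4** (Sums of independent terms). *For deterministic coefficients $c_e$ indexed by pairs of distinct nodes, $s\ge1$ and $u>0$,*
$$\Big(\mathbb E\Big|\sum_ec_eW_e\Big|^s\Big)^{1/s}\le C\big(e^{u/2}\sqrt{sp}\,\|c\|+s\|c\|_\infty/u\big).\tag{12}$$
*Let $W'$ be a block of $W$ between disjoint node sets, and let $y$ be deterministic. Let $f$ be independent of $W'$, with $\|f\|\preceq\alpha$ and $\|f\|_\infty\preceq\beta$. Then*
$$f^\top W'y\preceq\nu\alpha\|y\|/\sqrt n+\nu\beta\|y\|_\infty,\tag{13}$$
$$f^\top W'y\preceq\nu^{5/4}\alpha\|y\|/\sqrt n+(\nu/\log\nu)\beta\|y\|_\infty,\tag{14}$$
$$\|f^\top W'\|\preceq\sqrt\nu\,\alpha.\tag{15}$$
*Finally, if $Z=\sum_eZ_e$ has independent nonnegative terms and $s\ge2$, then*
$$\mathbb EZ^s\le(2\sqrt s\,\mathbb EZ)^s+(Cs/\log s)^s\sum_e\mathbb EZ_e^s.\tag{16}$$

*Proof.* Put $Y=\sum_ec_eW_e$. For $\theta>0$ we have $\mathbb Ee^{\pm\theta Y}\le\exp(\theta^2p\|c\|^2e^{\theta\|c\|_\infty})$ and $|Y|^s\le(s/\theta)^s(e^{\theta Y}+e^{-\theta Y})$. The choice
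$$\theta=\min\big\{u/\|c\|_\infty,\ \sqrt{s/(pe^u)}\,/\|c\|\big\}$$
proves (12). Conditioning on $f$ and taking $u=1$ or $u=\frac12\log\nu$ gives (13) and (14).

A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ (Boucheron et al., 2013, Theorem 6.10). Given $f$, the function $\|f^\top W'\|$ is convex and $\|f\|$-Lipschitz in the edge variables. Its mean is at most $\sqrt{np}\,\|f\|$. This gives (15).

For (16), write $\mathbb EZ^s=\sum_e\mathbb E[Z_eZ^{s-1}]$ and use $Z\le\max\{(1+t)(Z-Z_e),(1+1/t)Z_e\}$ for $t>0$. By independence,
$$\mathbb EZ^s\le(1+t)^s\,\mathbb EZ\,(\mathbb EZ^s)^{1-1/s}+(1+1/t)^s\sum_e\mathbb EZ_e^s.$$
One of the two terms on the right is at least half the left side. Take $t=\log s/(2s)$. □

In the last two lemmas, $\nu=\log n$ and $L$ is fixed. The *ball* of $i$ is the subgraph induced by the nodes within distance $2L$ of $i$. A node $j$ is *typical* if $|D_k(j)-M_{\sigma_jk}\nu|\le\nu/\log\nu$ for all $k$.

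**Lemma C.5** (Local structure). *With probability $1-n^{-2+o(1)}$, the nodes in the ball of $i$ have degree at most $C\nu$, the ball contains at most one cycle, and it contains at most $\log^3\nu$ atypical nodes.*

*Proof.* The degree bound follows from Chernoff's inequality. Two cycles in the ball yield a connected subgraph of bounded size that contains $i$ and has more edges than vertices. The expected number of these is at most $\nu^{O(1)}/n^2$.

Any $k=\lceil\log^3\nu\rceil$ atypical nodes in the ball lie on a subtree that contains $i$ and has at most $2Lk$ edges. The expected number of subtrees of this size with $k$ marked nodes is at most $(C\nu)^{2Lk}$. Each marked node must deviate by at least $\nu/(2\log\nu)$ in its number of edges to some class outside the tree. These events are independent of each other and of the tree. Each has probability at most $e^{-c\nu/\log^2\nu}$. The total is at most $\exp(O(\log^4\nu)-c\nu\log\nu)=n^{-\omega(1)}$. □

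**Lemma C.6** (From one node to many). *For $i\in\mathcal V_1\cap\mathcal U$, let $\mathcal E_i$ be the event that the rooted ball of $i$, marked by classes and revealed status, has a given isomorphism-invariant property. Suppose $\mathbb P(\mathcal E_i)\ge n^{-\alpha-o(1)}$ with $\alpha<1$. Then w.h.p. $\mathcal E_i$ holds at $n^{1-\alpha-o(1)}$ nodes whose pairwise distances exceed $2L$.*

*Proof.* Let $Z$ count the nodes at which $\mathcal E_i$ holds, and let $Z^e$ be the count after resampling the pair $e$. The Efron–Stein inequality states that $\operatorname{Var}Z\le\sum_e\mathbb E((Z-Z^e)^+)^2$.

Let $N_e$ be the number of counted nodes whose ball meets $e$. Then $(Z-Z^e)^+\le N_e$. Given $A$, resampling changes $A_e$ with probability at most $A_e+p$. Outside an event of probability $n^{-\omega(1)}$, all degrees are at most $\nu^2$. In that case $N_e\le\nu^{O(1)}$ and $\sum_e(A_e+p)N_e\le\nu^{O(1)}Z$.

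Thus $\operatorname{Var}Z\le\nu^{O(1)}\mathbb EZ+o(1)$. Chebyshev's inequality gives $Z\ge n^{1-\alpha-o(1)}$ w.h.p. Selecting well-separated nodes greedily loses only a factor $\nu^{O(1)}$. □
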